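# Tight Surrogate Ratios for Polymatroid Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kawase and Makino proved that, over a weighted intersection of $\mu$ matroids, a maximizer of the $q$-norm is a $\mu^{|1/p-1/q|}$-approximation for the $p$-norm. We construct examples showing that this guarantee fails for polymatroids, even when $\mu=1$, and we determine what replaces it.

Put $\theta=(p-1)/(q-1)$. For $p,q>1$, the worst ratio over intersections of $\mu$ polymatroids is exactly $\max\{\kappa,1/\kappa\}^{1/p}$, where $\kappa=\mu p/(\mu q)^\theta$. For power means with $p,q<1$, it is exactly a Kantorovich–Specht constant evaluated at $\mu^{|1-\theta|}$. Both upper bounds also hold for networks whose routes have at most $\mu$ links. For all other real $p\ne q$, the worst ratio is $\mu$ if $p=1$ and unbounded otherwise. For the bases of one polymatroid, we find the exact worst-case loss from minimizing a Rényi entropy of the wrong positive order. Finally, we show that no fixed increasing, differentiable, strictly convex separable surrogate balances two exponents above one better than a norm does.

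**Keywords and phrases** surrogate ratio, polymatroid intersection, power mean, fairness, Rényi entropy

## 1 Introduction

A solution is often computed with one objective and judged by another. Kawase and Makino [11] measured the resulting loss by the *surrogate ratio*. For $p$- and $q$-norms, they obtained the same value $\mu^{|1/p-1/q|}$ for compact subsets of $\mathbb R^\mu$, for intersections of $\mu$ matroids, and for $\mu$-extendible systems. Their bound is tight, so the natural question is how far it extends. The next case to consider is that of polymatroids, where an element receives a variable amount instead of a fixed weight. It includes the following problems.

**Concentrated covers:** Each point is assigned to one of the sets containing it, and large classes are preferred. The vectors of class sizes are bases of a polymatroid. One may maximize a $p$-norm with $p>1$, or minimize an entropy [4, 5], and the answer depends on this choice.

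**Fair rates:** Users of a network share links along fixed routes. The standard fairness criteria maximize a power mean of the rates [14]. Exponent $1$ gives throughput, exponent $0$ gives proportional fairness, and the limit $-\infty$ gives max-min fairness. A protocol designed for one exponent may be evaluated with another.

We determine the surrogate ratio of polymatroid intersections for every pair of real exponents.

### Our model

Let $E$ be a set of $n$ elements and let $\mu\ge1$ be an integer. For $x\in\mathbb R_+^E$, write $x(S)=\sum_{e\in S}x_e$ and $|x|=x(E)$. Powers of vectors are taken coordinatewise. A *region* is a compact, convex, down-closed set $P\subseteq\mathbb R_+^E$ that contains a strictly positive vector.

A *polymatroid* is a set $\{x\ge0: x(S)\le f(S)\ \forall S\subseteq E\}$, where $f$ is monotone and submodular with $f(\emptyset)=0$. Its maximal vectors are its *bases*. A *$\mu$-intersection* is a region that is the intersection of $\mu$ polymatroids. Adapting Mestre's definition for set systems [13], we call a region *$\mu$-extendible* if, for all $a,b,c\ge0$,

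$$a+b,\ a+c\in P\ \Longrightarrow\ a+c+b-d\in P\ \text{ for some } 0\le d\le b \text{ with } |d|\le\mu|c|. \tag{1}$$

For real $p\neq0$, let $M_p(x)=(\frac1n\sum_e x_e^p)^{1/p}$, and let $M_0$ be the geometric mean. For $p\le0$, we set $M_p(x)=0$ when a coordinate vanishes. For $p>0$, ratios of $p$-means are ratios of $p$-norms. A maximizer of $M_q$ over $P$ is *$q$-optimal*. Following [11], the worst and best surrogate ratios are

$$\rho(P,p,q)=\frac{\max_{y\in P}M_p(y)}{\min\{M_p(x):x\text{ is $q$-optimal}\}},\qquad \eta(P,p,q)=\frac{\max_{y\in P}M_p(y)}{\max\{M_p(x):x\text{ is $q$-optimal}\}},$$

where a zero denominator gives $\infty$. Put

$$\rho_\mu(p,q)=\sup_{P:\ \mu\text{-extendible}}\rho(P,p,q),\qquad \eta_\mu(p,q)=\sup_{P:\ \mu\text{-intersection}}\eta(P,p,q).$$

Proposition 1 gives $\eta_\mu\le\rho_\mu$. We bound $\eta_\mu$ from below and $\rho_\mu$ from above, so matching bounds settle both ratios for both classes.

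For a function $\varphi$, define $\eta_\mu(p,\varphi)$ in the same way, using the maximizers of $\Phi(x)=\sum_e\varphi(x_e)$ in place of the $q$-optimal points. We write $p^*=p/(p-1)$ and

$$g_\mu(p)=\frac{\ln(\mu p)}{p-1},\qquad g_1(1)=1.$$

The function $g_\mu$ is strictly decreasing on $(1,\infty)$, and $g_1$ is strictly decreasing on $(0,\infty)$.

### Our results

**Table 1** The values of $\rho_\mu(p,q)$ and $\eta_\mu(p,q)$. Here $\theta=(p-1)/(q-1)$, $\kappa=\mu p/(\mu q)^\theta$, and $K_p$ is defined in (5). The two ratios agree, except that $\eta_1=1$ in the entries marked †.

| | $q<1$ | $q=1$ | $q>1$ |
|---|---|---|---|
| $p<1$ | $K_p(\mu^{\lvert1-\theta\rvert})$ [Thm. 6] | $\infty$ † [Thm. 9] | $\infty$ [Thm. 9] |
| $p=1$ | $\mu$ [Thm. 9] | $1$ | $\mu$ [Thm. 3] |
| $p>1$ | $\infty$ [Thm. 9] | $\infty$ † [Thm. 9] | $\max\{\kappa,1/\kappa\}^{1/p}$ [Thm. 3] |

For distinct $p,q>1$, the table gives

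$$\rho_\mu(p,q)=\rho_1(p,q)\cdot\mu^{\frac q{q-1}\left|\frac1p-\frac1q\right|},\qquad \rho_1(p,q)>1 .$$

Thus the matroid formula fails in both its constant and its exponent. For example, it gives $\mu^{1/6}$ for the exponents $2$ and $3$, whereas $\rho_\mu(2,3)=(4\mu/3)^{1/4}$ and $\rho_\mu(3,2)=(4\mu/3)^{1/3}$.

For $p,q<1$, we obtain the exact worst-case loss between two fairness criteria in networks with routes of at most $\mu$ links. For instance, when $\mu=2$, max-min fair rates approximate the best geometric mean within $2/(e\ln2)\approx1.0615$, regardless of the number of users. This constant is tight.

For one polymatroid and $p,q>0$, a base minimizing the Rényi entropy of order $q$ is within $|g_1(p)-g_1(q)|$ nats of the minimum for order $p$. This too is tight (Theorem 10).

Our examples also apply to surrogates other than powers. For exponents above one, we determine which pairs of guarantees a fixed increasing, differentiable, strictly convex separable surrogate can give. Powers attain all such pairs. A corresponding statement holds for concave surrogates (Theorem 11).

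These results concern the quality of optimal solutions, and we make no claims about computing them. The worst $\alpha$-approximation ratio of [11] remains unbounded for distinct positive exponents and $\alpha>1$, since the example in [11, Theorem 9] lies in a box. We do not determine the best $\alpha$-approximation ratio.

### Related work

The closest work is [11], which follows the use of powers of weights in robust optimization [9, 10]. Our comparison of partial sums takes its cue from [11, Lemma 15].

For set covers, the greedy algorithm is within one nat of the minimum entropy [5]. Cardinal and Dumeunier [4] proved a tight greedy bound that amounts to $g_1(p)$ nats for order $p>1$. Bonchiş and Istrate [2] gave a version for polymatroids that involves an instance-dependent constant. These analyses charge pieces of an optimal solution to greedy steps, and we borrow that decomposition. The bound of [4] is the limit $q\to\infty$ of our formula. Our construction in Section 3 adapts the familiar row-and-column example for greedy covering so that either side can be made the global optimum.

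For exponents below one, it is classical that a single base of a polymatroid is optimal for all of them [7]. Bertsimas et al. [1] bounded the loss of fair allocations in throughput and in minimum utility in terms of the number of users; see also [3]. Goel and Meyerson [8] studied solutions designed to approximate all symmetric concave objectives together. We instead compare the optima of two given exponents, with no dependence on the number of users. The linear network of Section 4 is a standard example [12], the throughput bound $\mu$ is the usual bound for maximal solutions, and $K_p$ comes from Specht's reverse inequality for power means [15].

## 2 Extendible regions

This section develops the exchange argument behind our upper bounds.

▶ **Proposition 1.** *Every $\mu$-intersection is $\mu$-extendible. So is every region defined by link capacities in which each element uses at most $\mu$ links. If $P$ satisfies (1) and $a\in P$, then $P/a=\{z\ge0:a+z\in P\}$ satisfies (1).*

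**Proof.** In a polymatroid, all maximal vectors below a given vector have the same sum [6]. Extend $a+c$ to a maximal vector below $a+b+c$. It has the form $a+c+b-d$ with $0\le d\le b$. Its sum is at least $|a+b|$, so $|d|\le|c|$. For an intersection, take the coordinatewise maximum of the $\mu$ vectors $d$.

For a link used by the set $S$, it suffices to remove an amount $\min\{b(S),c(S)\}$ from $b$ on $S$. These amounts total at most $\mu|c|$, and we again take the coordinatewise maximum. The last assertion is immediate from (1). ◀

Let $a,b\in P$. List the support of $a$ as $e_1,\dots,e_k$, put $m_i=a_{e_i}$, and let $a^i$ be the restriction of $a$ to $\{e_1,\dots,e_i\}$. Repeated use of (1) gives vectors $b=b^0\ge b^1\ge\dots\ge b^k\ge0$ with $a^i+b^i\in P$ and $|b^{i-1}-b^i|\le\mu m_i$. We call this *inserting $a$ into $b$*. The part displaced at step $i$ is

$$\Omega_i=\{(e,s): b^i_e<s\le b^{i-1}_e\}.$$

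With counting measure in $e$ and Lebesgue measure in $s$, it has measure at most $\mu m_i$. Put $\Omega=\bigcup_i\Omega_i$.

We use summation by parts in the following form. For $w_i\ge0$, we have $\sum_i w_iz_i\ge0$ if $w$ is nondecreasing and all tail sums of $z$ are nonnegative. The same holds if $w$ is nonincreasing and all initial sums of $z$ are nonnegative.

▶ **Lemma 2.** *Let $P\subseteq\mathbb R_+^E$ be down-closed and satisfy (1). Let $u\in\mathbb R^E$ be strictly positive, and let $q\ge1$, $\theta\ge0$ and $p=1+\theta(q-1)$. Define*

$$F(z)=\sum_e u_ez_e^q,\qquad G(z)=\sum_e u_e^\theta z_e^p,\qquad \kappa=\frac{\mu p}{(\mu q)^\theta}.$$

*If $x$ maximizes $F$ over $P$ and $y\in P$, then $G(y)\le\kappa G(x)$ when $\theta\le1$, and $G(y)\le G(x)/\kappa$ when $\theta\ge1$.*

**Proof.** The case $\theta=1$ is trivial. Otherwise, let $(a,b)=(x,y)$ if $\theta<1$, and $(a,b)=(y,x)$ if $\theta>1$. Insert $a$ into $b$ in an order that makes $\omega_i=u_{e_i}m_i^{q-1}$ nonincreasing.

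Let $\omega$ be the function equal to $\omega_i$ on $\Omega_i$, and let $f(e,s)=qu_es^{q-1}$. Put $D_i=\int_{\Omega_i}f=F(b^{i-1})-F(b^i)$. Then

$$\sum_i\omega_i^\theta m_i=G(a),\qquad \int_\Omega\omega^\theta\le\mu G(a),\qquad \int_\Omega f^\theta=\frac{q^\theta}{p}\bigl(G(b)-G(b^k)\bigr). \tag{2}$$

Since $F$ is superadditive and $a^j+b^j\in P$,

$$F(x)\ge\sum_{i\le j}\omega_im_i+F(b^j)\qquad(0\le j\le k). \tag{3}$$

**Case 1.** $\theta<1$. Inequality (3) reads $F(b^j)\le\sum_{i>j}\omega_im_i$. Taking $j=k$ shows that $b^k=0$. Hence $\sum_{i>j}D_i\le\sum_{i>j}\omega_im_i$ for all $j$. As $\omega_i^{\theta-1}$ is nondecreasing, summation by parts gives $\int_\Omega\omega^{\theta-1}f\le G(x)$. By (2) and Hölder's inequality,

$$\frac{q^\theta}pG(y)=\int_\Omega(\omega^{\theta-1}f)^\theta(\omega^\theta)^{1-\theta}\le G(x)^\theta\bigl(\mu G(x)\bigr)^{1-\theta}.$$

**Case 2.** $\theta>1$. Now (3) reads $\sum_{i\le j}\omega_im_i\le\sum_{i\le j}D_i$, and $\omega_i^{\theta-1}$ is nonincreasing. Summation by parts, Hölder's inequality and (2) give

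$$G(y)\le\int_\Omega\omega^{\theta-1}f\le\bigl(\mu G(y)\bigr)^{1-1/\theta}\Bigl(\frac{q^\theta}pG(x)\Bigr)^{1/\theta}.$$

In each case, rearranging proves the claim. ◀

For $q=1$, the factor in Lemma 2 is $\mu^{|1-\theta|}$. This special case is the vector form of the bound in [11].

## 3 Surrogate ratios for exponents above one

▶ **Theorem 3.** *Let $p\ge1$ and $q>1$ be real, and put $\theta=(p-1)/(q-1)$. Then*

$$\eta_\mu(p,q)=\rho_\mu(p,q)=\max\left\{\frac{\mu p}{(\mu q)^\theta},\ \frac{(\mu q)^\theta}{\mu p}\right\}^{1/p}.$$

*For $p>1$, this value equals $\exp\bigl(|g_\mu(p)-g_\mu(q)|/p^*\bigr)$.*

We begin with the example, in a generality that Sections 6 and 7 will need. Call $\varphi:[0,\infty)\to\mathbb R$ *admissible* if it is continuous, strictly convex, differentiable on $(0,\infty)$, and satisfies $\varphi(0)=0$. Then $\psi(s)=\varphi(s)/s$ is continuous and strictly increasing on $(0,\infty)$.

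Fix $0=\tau_0<\tau_1<\dots<\tau_m=T$ and put $\delta_i=\tau_i-\tau_{i-1}$. Fix $\sigma_1,\dots,\sigma_m>0$ with every $\sigma_i/\delta_i$ rational, and choose a positive integer $N$ that makes every $N\delta_i/\sigma_i$ an integer. The ground set consists of

- heavy classes $H_1,\dots,H_m$ with $|H_i|=N\delta_i/\sigma_i$, whose union is $H$;
- light classes $L_1,\dots,L_\mu$, each of size $N$.

For each $l$, form the complete bipartite graph between $H$ and $L_l$, and give weight $\sigma_i/N$ to each edge meeting $H_i$. A vertex of $H_i$ has weighted degree $\sigma_i$. The edges from a light vertex to $H_i$ have total weight $\delta_i$.

Let $P_l$ consist of the vectors whose restriction to $H\cup L_l$ arises by dividing each edge weight between its ends, possibly with waste, and whose other coordinates lie in $[0,T]$. By the max-flow min-cut theorem, $P_l$ is a polymatroid. Its rank at $S$ is the weight of the edges meeting $S$, plus $T|S\setminus(H\cup L_l)|$.

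The $\mu$-intersection $P=\bigcap_lP_l$ contains two distinguished vectors. The vector $x^H$ equals $\sigma_i$ on $H_i$ and vanishes elsewhere. The vector $x^L$ equals $T$ on all light vertices and vanishes on $H$.

▶ **Lemma 4.** *Let $\varphi$ be admissible and increasing, and put $\gamma_i=(\varphi(\tau_i)-\varphi(\tau_{i-1}))/\delta_i$.*

1. *If $\psi(\sigma_i)>\mu\gamma_i$ for all $i$, then $x^H$ is the unique maximizer of $\Phi$ over $P$.*
2. *If $\psi(\sigma_i)<\mu\gamma_i$ for all $i$, then $x^L$ is the unique maximizer.*

*If $\mu=1$ and we maximize over bases, both statements hold for every admissible $\varphi$.*

**Proof.** Let $z\in P$, and fix a division of the edge weights realizing $z$ in each $P_l$. Let $t_{v,i}\in[0,\delta_i]$ be the amount that the light vertex $v$ receives from its edges to $H_i$.

The partial sums $t_{v,1}+\dots+t_{v,i}$ are at most $\tau_i$, and the slope of a chord of $\varphi$ increases with both endpoints. Telescoping therefore gives $\varphi(z_v)\le\sum_i\gamma_it_{v,i}$. For $v\in H_i$, convexity gives $\varphi(z_v)\le\psi(\sigma_i)z_v$. For every $l$ and $i$, we also have $\sum_{v\in L_l}t_{v,i}\le N\delta_i-z(H_i)$. Since $\gamma_i>0$,

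$$\Phi(z)\le\sum_i\Bigl[\psi(\sigma_i)\,z(H_i)+\mu\gamma_i\bigl(N\delta_i-z(H_i)\bigr)\Bigr]. \tag{4}$$

Equality holds at $x^H$ and at $x^L$. In the first case, a maximizer must have $z(H_i)=N\delta_i$ for all $i$, which forces $z=x^H$. In the second case, it must vanish on $H$. Then $z\le x^L$, and strict monotonicity gives $z=x^L$.

If $\mu=1$ and $z$ is a base, no weight is wasted. Thus (4) holds whatever the signs of the $\gamma_i$, and $z\le x^L$ again implies $z=x^L$. ◀

▶ **Lemma 5.** *Let $\varphi$ be admissible and increasing. Suppose that $\sigma:(0,T]\to(0,\infty)$ satisfies $\psi(\sigma(s))=\mu\varphi'(s)$. For $p\ge1$, put*

$$J_p(T)=\frac1{\mu T^p}\int_0^T\sigma(s)^{p-1}\,ds.$$

*Then $\eta_\mu(p,\varphi)^p\ge\max\{J_p(T),1/J_p(T)\}$.*

**Proof.** Take $\tau_i=iT/m$. By the mean value theorem, $\gamma_i=\varphi'(s_i)$ for some $s_i\in(\tau_{i-1},\tau_i)$. By Lemma 4, choosing every $\sigma_i$ slightly above $\sigma(s_i)$ makes $x^H$ the unique maximizer. Choosing every $\sigma_i$ slightly below $\sigma(s_i)$ does the same for $x^L$. In both cases,

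$$\frac{\|x^H\|_p^p}{\|x^L\|_p^p}=\frac1{\mu T^p}\sum_i\delta_i\sigma_i^{p-1}.$$

Let $\sigma_i\to\sigma(s_i)$ and then $m\to\infty$. Since $\sigma$ is increasing and bounded, the right side tends to $J_p(T)$. ◀

**Proof of Theorem 3.** For $\varphi(s)=s^q$, we have $\sigma(s)=(\mu q)^{1/(q-1)}s$ and $J_p(T)=(\mu q)^\theta/(\mu p)$. Lemma 5 gives the lower bound. Lemma 2 with $u\equiv1$ gives the upper bound. ◀

## 4 Surrogate ratios for exponents below one

Let $p<1$, so that $p^*<1$. For $h\ge1$, define

$$K_p(h)=\max_{0\le\lambda\le1}\ \frac{1-\lambda+\lambda h}{(1-\lambda+\lambda h^{p^*})^{1/p^*}}. \tag{5}$$

Here and below, a mean of order $p^*=0$ is read as a geometric mean. Clearly $K_p(1)=1$. For $h>1$, differentiation gives

$$K_p(h)=\frac{p^*(h-1)}{h^{p^*}-1}\left(\frac{h-h^{p^*}}{(1-p^*)(h-1)}\right)^{1/p}\ \ (p\ne0),\qquad K_0(h)=\frac{(h-1)h^{1/(h-1)}}{e\ln h}.$$

In particular, $K_{1/2}(h)=(h+1)^2/(4h)$ is the Kantorovich constant.

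In this section we also allow $q=-\infty$. In that case we set $\theta=0$, and *$q$-optimal* means max-min fair: the coordinates, sorted increasingly, form a lexicographically largest sequence.

▶ **Theorem 6.** *Let $-\infty<p<1$ and $-\infty\le q<1$, and put $\theta=(p-1)/(q-1)$ and $h=\mu^{|1-\theta|}$. Then*

$$\eta_\mu(p,q)=\rho_\mu(p,q)=K_p(h).$$

*This value is approached by networks with $\mu$ links.*

Both bounds use the following calculation. Suppose that $x$ and $v$ are strictly positive and that $x$ maximizes $v\cdot z$ over $P$. Put $t_e=v_ex_e^{1-p}$, and let $\mathbb E$ denote expectation for the distribution on $E$ proportional to $x^p$. Then

$$\tfrac1n\,v\cdot x=M_p(x)^p\,\mathbb E[t],\qquad M_{p^*}(v)=M_p(x)^{p-1}\,\mathbb E[t^{p^*}]^{1/p^*}.$$

The reverse Hölder inequality states that $M_p(y)M_{p^*}(v)\le\frac1n v\cdot y$; for $p=0$ it is the AM–GM inequality. Hence

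$$\frac{M_p(y)}{M_p(x)}\le\frac{\mathbb E[t]}{\mathbb E[t^{p^*}]^{1/p^*}}\qquad(y\in P). \tag{6}$$

Equality holds if $v\cdot y=v\cdot x$ and $y$ is proportional to $v^{1/(p-1)}$.

The extremal example is the *linear network*. It has $\mu$ links of equal capacity $C$. There are $n_1$ long users, who use every link, and each link has $n_2$ short users of its own. One link constraint, together with the bounds $z_e\le C$, defines a polymatroid. The feasible rates therefore form a $\mu$-intersection.

▶ **Lemma 7.** *Under the assumptions of Theorem 6, $\eta_\mu(p,q)\ge K_p(h)$.*

**Proof.** Fix any $\xi_1,\xi_2>0$ with $\xi_2/\xi_1=\mu^{1/(1-q)}$, and set $C=n_1\xi_1+n_2\xi_2$. Let $x$ give $\xi_1$ to each long user and $\xi_2$ to each short user. Let $v$ equal $\mu$ on long users and $1$ on short users. Since $x$ fills every link, it maximizes $v\cdot z$.

For finite $q$, the vector $x^{q-1}$ is proportional to $v$. Thus $x$ is the unique maximizer of the strictly concave function $\sum_e z_e^q/q$, or of $\sum_e\ln z_e$ if $q=0$. For $q=-\infty$, it is the only feasible point with all coordinates at least $\xi_1=\xi_2$. In each case, $x$ is the unique $q$-optimal point.

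By symmetry, a multiple $y$ of $v^{1/(p-1)}$ fills every link, so it gives equality in (6). The values of $t$ on long and short users have ratio $\mu^{1-\theta}\in\{h,1/h\}$. The long users have total probability

$$\frac{n_1\xi_1^p}{n_1\xi_1^p+\mu n_2\xi_2^p}.$$

As $n_1$ and $n_2$ vary, these probabilities are dense in $[0,1]$. The right side of (6) is invariant under scaling $t$, so its supremum is $K_p(h)$. ◀

No $\mu$-extendible region has a larger ratio.

▶ **Lemma 8.** *Under the assumptions of Theorem 6, $\rho_\mu(p,q)\le K_p(h)$.*

**Proof.** Let $x$ be $q$-optimal in a $\mu$-extendible region $P$. Then $x$ is strictly positive. For $q\le0$, this holds because $P$ contains a positive vector. For $0<q<1$, the function $s^q$ has infinite slope at zero, so a small step toward a positive vector improves any point with a zero coordinate.

Put $w=x^{p-1}$. Given $y\in P$, let $a$ be the coordinatewise minimum of $x$ and $y$, and let $x'=x-a$ and $y'=y-a$. We claim that

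$$w\cdot y'\le h\,w\cdot x'. \tag{7}$$

Suppose first that $q$ is finite. By first-order optimality, $x$ maximizes $u\cdot z$ over $P$, where $u=x^{q-1}$. Hence $x'$ maximizes $u\cdot z$ over $P/a$. Since $u^\theta=w$, the linear case of Lemma 2, applied to $P/a$, gives (7).

Suppose next that $q=-\infty$, and let $S=\{e:x_e\le\tau\}$ for some $\tau$. Apply (1) with $b$ and $c$ the restrictions of $y'$ and $x'$ to $S$. The resulting point $z\in P$ equals $x+b-d\ge x$ on $S$. If $d\ne b$, a small step from $x$ toward $z$ is a lexicographic improvement. Thus $d=b$, and $y'(S)\le\mu x'(S)$. The vector $w$ is a nonnegative combination of the indicators of such sets $S$, so (7) follows.

By (7), every $y\in P$ satisfies

$$\min_{t\in[1,h]^E}\sum_et_ew_e(y_e-x_e)\le0.$$

The sum is affine in each of $t$ and $y$. By the minimax theorem, a single $t\in[1,h]^E$ makes it nonpositive for all $y\in P$. So $x$ maximizes $v\cdot z$ for $v_e=t_ew_e$, and (6) applies.

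Replace each value $t_e$ by a random value in $\{1,h\}$ with mean $t_e$. This preserves the numerator in (6). Since $p^*<1$, Jensen's inequality shows that it does not increase the denominator. The resulting quotient is at most $K_p(h)$. ◀

Theorem 6 is the combination of Lemmas 7 and 8.

## 5 Surrogate ratios for the remaining exponents

▶ **Theorem 9.** *Let $p$ and $q$ be real.*

1. *If $q<1$, then $\eta_\mu(1,q)=\rho_\mu(1,q)=\mu$.*
2. *If $p<1<q$ or $q<1<p$, then $\eta_\mu(p,q)=\rho_\mu(p,q)=\infty$.*
3. *If $p\ne1$, then $\rho_\mu(p,1)=\infty$. Moreover, $\eta_1(p,1)=1$, and $\eta_\mu(p,1)=\infty$ for $\mu\ge2$.*

**Proof.** *Part 1.* A $q$-optimal point $x$ is positive, and hence maximal in $P$. Applying (1) to $(a,b,c)=(0,y,x)$ forces $d=y$, so $|y|\le\mu|x|$. In the example of Lemma 7, $|x|/C\to1$ as $n_1/n_2\to\infty$, while the maximum sum is $\mu C$.

*Part 2.* Take the simplex $\{z\ge0:|z|\le1\}$. The uniform vector is the only optimum for exponents below one, and the unit vectors are the only optima for exponents above one. The ratio is $n^{|1-1/p|}$ if $p>0$. It is infinite if $p\le0$ and $n\ge2$.

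*Part 3.* All the optima in part 2 are $1$-optimal, so $\rho_\mu(p,1)=\infty$. In a polymatroid, some base is $p$-optimal and every base is $1$-optimal, so $\eta_1(p,1)=1$.

Let $\mu\ge2$ and take the linear network with $C=1$. Every $1$-optimal point gives zero to the long users. This makes the ratio infinite for $p\le0$. For $0<p<1$ and $n_2=1$, the $p$th power of the ratio is at least $n_1^{1-p}/\mu$. For $p>1$, take $n_1=1$ and bound each short user by $1/n_2$. The region is still a $\mu$-intersection, its unique $1$-optimal point gives zero to the long user, and the $p$th power of the ratio is at least $n_2^{p-1}/\mu$. ◀

## 6 Surrogate gaps for Rényi entropies

For $p>0$, let $\ell_p(s)=(s^{p-1}-1)/(p-1)$, with $\ell_1(s)=\ln s$. For a nonzero $z\ge0$, put

$$A_p(z)=\ell_p^{-1}\Bigl(\sum_{e:z_e>0}\frac{z_e}{|z|}\,\ell_p(z_e)\Bigr).$$

This is a weighted power mean, so $A_p(\lambda z)=\lambda A_p(z)$ for $\lambda>0$. The Rényi entropy of order $p$ of $z/|z|$ is $\mathcal H_p(z)=\ln|z|-\ln A_p(z)$. Order $1$ gives the Shannon entropy. With $c_p=e^{g_1(p)}$, direct integration gives

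$$\int_0^t\ell_p(\lambda s)\,ds=t\,\ell_p(\lambda t/c_p). \tag{8}$$

▶ **Theorem 10.** *Let $0<p,q<\infty$. If $x$ minimizes $\mathcal H_q$ over the bases of a polymatroid of positive rank, then every base $y$ satisfies*

$$\mathcal H_p(x)-\mathcal H_p(y)\le|g_1(p)-g_1(q)|.$$

*The constant is best possible, even when $x$ is unique and the bases are the fractional orientations of a weighted complete bipartite graph.*

**Proof.** Assume $p\ne q$. Let $\varphi(t)=t\,\ell_q(t)$, with $\varphi(0)=0$. Over bases, minimizing $\mathcal H_q$ is the same as maximizing $\Phi$. By (8), $\varphi'(s)=\ell_q(c_qs)$. Hence $\varphi$ is admissible, and $\psi=\ell_q$.

*Lower bound.* Repeat the construction of Lemma 5 with $\mu=1$, $T=1$ and $\sigma(s)=c_qs$, using the last statement of Lemma 4. Either $x^H$ or $x^L$ can be made the unique optimum. We have $A_p(x^L)=1$ and

$$\ell_p(A_p(x^H))=\sum_i\delta_i\,\ell_p(\sigma_i)\ \longrightarrow\ \int_0^1\ell_p(c_qs)\,ds=\ell_p(c_q/c_p).$$

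The convergence also holds for $p\le1$, when the integrand is unbounded. Indeed, the integrand is monotone and integrable, and $c_qs_1=1/m$, so the first term of the Riemann sum tends to zero. The two entropies therefore differ by $|\ln(c_q/c_p)|$ in the limit.

*Upper bound.* Insert $x$ into $y$ if $p<q$, and $y$ into $x$ if $p>q$, in order of nonincreasing $m_i$. Since $\mu=1$, no step decreases the total sum. Thus every $a^j+b^j$ is a base, $\Omega_i$ has measure exactly $m_i$, and $b^k=0$. For $r\in\{p,q\}$, put

$$\Delta_i^{(r)}=\int_{\Omega_i}\bigl(\ell_r(c_qs)-\ell_r(m_i)\bigr).$$

A convex function vanishing at zero is superadditive, so $\Phi(x)\ge\Phi(a^j)+\Phi(b^j)$ for all $j$.

If $p<q$, this says that all tail sums of $\Delta^{(q)}$ are nonpositive. Since $\ell_p'(s)=s^{p-q}\ell_q'(s)$, we have

$$\ell_p(t)-\ell_p(m_i)\le m_i^{p-q}\bigl(\ell_q(t)-\ell_q(m_i)\bigr)\qquad(t>0). \tag{9}$$

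Summation by parts gives $\sum_i\Delta_i^{(p)}\le0$. By (8), this means $(c_q/c_p)A_p(y)\le A_p(x)$.

If $p>q$, all initial sums of $\Delta^{(q)}$ are nonnegative, and (9) is reversed. Hence $\sum_i\Delta_i^{(p)}\ge0$, which means $(c_q/c_p)A_p(x)\ge A_p(y)$. Taking logarithms completes both cases. ◀

For example, $g_1(q)=1/2$ at $q\approx3.513$. An optimal base for this order is within half a nat of the minimum for every order $p\ge1$ simultaneously. The corresponding guarantee for greedy set cover is one nat [4, 5].

## 7 Surrogate ratios for other separable functions

Kawase and Makino balance two norms by optimizing an intermediate one. Since the ratios are larger for polymatroids, one might hope to do better with a function that is not a power. Our examples rule this out for the following classes of functions, when the function is fixed before the instance is known.

▶ **Theorem 11.**

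1. *Let $1<p<q<\infty$ and $1\le\alpha,\beta<\infty$. There is an increasing admissible $\varphi$ with $\eta_\mu(p,\varphi)\le\alpha$ and $\eta_\mu(q,\varphi)\le\beta$ if and only if*
$$p^*\ln\alpha+q^*\ln\beta\ \ge\ g_\mu(p)-g_\mu(q). \tag{10}$$
*In that case, one can take $\varphi(s)=s^r$ for some $r\in[p,q]$.*
2. *Let $\varphi$ be increasing, strictly concave and differentiable on $(0,\infty)$, with $\varphi(0)=\lim_{s\downarrow0}\varphi(s)\in[-\infty,\infty)$. Then there is a real $q<1$ such that $\eta_\mu(p,\varphi)\ge\rho_\mu(p,q)$ for every real $p<1$.*

**Proof.** *Part 1.* Suppose that $\varphi$ gives both guarantees. We first show that $\psi(\sigma(s))=\mu\varphi'(s)$ has a solution $\sigma(s)$ for every $s>0$.

If it has none for some $s$, then $\psi<\mu\varphi'(s)$ everywhere, because $\psi$ is continuous and $\psi(s)<\varphi'(s)$. Apply Lemma 4 with $m=2$, $\tau_1=s$, $\tau_2=2s$, $\sigma_1=s/2$ and $\sigma_2=js$ for a large integer $j$. Then $x^L$ is the unique maximizer, while $\|x^H\|_p/\|x^L\|_p\to\infty$ as $j\to\infty$. This contradicts $\alpha<\infty$.

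Lemma 5 now gives $J_p(1)\ge\alpha^{-p}$, and $J_q(T)\le\beta^q$ for every $T>0$. With $B=(\mu q\beta^q)^{1/(q-1)}$, the latter reads

$$\int_0^T\sigma(s)^{q-1}\,ds\le\int_0^T(Bs)^{q-1}\,ds.$$

On $(0,1]$, the decreasing function $s^{p-q}$ is a nonnegative mixture of indicators of intervals $(0,T]$. Consequently,

$$\int_0^1s^{p-q}\sigma(s)^{q-1}\,ds\le \frac{B^{q-1}}p.$$

Hölder's inequality with $\theta=(p-1)/(q-1)$ yields

$$\mu\alpha^{-p}\le\int_0^1\sigma(s)^{p-1}ds=\int_0^1\bigl(s^{p-q}\sigma(s)^{q-1}\bigr)^\theta\bigl(s^{p-1}\bigr)^{1-\theta}ds\le\frac{B^{p-1}}p.$$

Since $\ln B=g_\mu(q)+q^*\ln\beta$, taking logarithms gives (10).

Conversely, if (10) holds, then by continuity some $r\in[p,q]$ satisfies $g_\mu(p)-g_\mu(r)\le p^*\ln\alpha$ and $g_\mu(r)-g_\mu(q)\le q^*\ln\beta$. By Theorem 3, the function $s^r$ gives both guarantees.

*Part 2.* The claim is trivial for $\mu=1$, so let $\mu\ge2$. Suppose that $\varphi'(\xi_1)=\mu\varphi'(\xi_2)$ for some $0<\xi_1<\xi_2$, and define $q<1$ by $\xi_2/\xi_1=\mu^{1/(1-q)}$. In each network of Lemma 7, the gradient of $\Phi$ at $x$ is proportional to $v$, so $x$ is the unique maximizer of $\Phi$. The proof of that lemma, together with Theorem 6, gives $\eta_\mu(p,\varphi)\ge\rho_\mu(p,q)$ for all $p<1$.

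If no such pair exists, the continuity of $\varphi'$ gives $\varphi'(\xi_1)<\mu\varphi'(\xi_2)$ for all positive $\xi_1,\xi_2$. In a linear network, moving a small amount from a long user to one short user on each link then increases $\Phi$. Every maximizer therefore gives zero to the long users. As in the proof of part 3 of Theorem 9, it follows that $\eta_\mu(p,\varphi)=\infty$ for all $p<1$. ◀

## References

1. D. Bertsimas, V. F. Farias, and N. Trichakis. On the efficiency-fairness trade-off. *Management Science*, 58(12):2234–2250, 2012.
2. C. Bonchiş and G. Istrate. A parametric worst-case approach to fairness in TU-cooperative games. arXiv:1208.0283, 2012.
3. Y. Cao, Y. Ding, and D. Granot. Tight bounds for the price of fairness. arXiv:2311.18339, 2023.
4. J. Cardinal and C. Dumeunier. Set covering problems with general objective functions. arXiv:0802.2184, 2008.
5. J. Cardinal, S. Fiorini, and G. Joret. Tight results on minimum entropy set cover. *Algorithmica*, 51:49–60, 2008.
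6. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.
7. S. Fujishige. *Submodular Functions and Optimization*. Elsevier, second edition, 2005.
8. A. Goel and A. Meyerson. Simultaneous optimization via approximate majorization for concave profits or convex costs. *Algorithmica*, 44:301–323, 2006.
9. R. Hassin and S. Rubinstein. Robust matchings. *SIAM Journal on Discrete Mathematics*, 15(4):530–537, 2002.
10. N. Kakimura and K. Makino. Robust independence systems. *SIAM Journal on Discrete Mathematics*, 27(3):1257–1273, 2013.
11. Y. Kawase and K. Makino. Surrogate optimization for p-norms. In *Proceedings of ISAAC 2016*, LIPIcs 64, article 41, 2016.
12. L. Massoulié and J. Roberts. Bandwidth sharing: objectives and algorithms. *IEEE/ACM Transactions on Networking*, 10(3):320–328, 2002.
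13. J. Mestre. Greedy in approximation algorithms. In *Proceedings of ESA 2006*, pages 528–539, 2006.
14. J. Mo and J. Walrand. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 8(5):556–567, 2000.
15. W. Specht. Zur Theorie der elementaren Mittel. *Mathematische Zeitschrift*, 74:91–98, 1960.
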